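# Minimal penalties for sparse principal component analysis of high-dimensional stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which penalties make penalized principal component analysis work when the dimension $p$ is polynomially larger than the sample size $n$. For stationary Gaussian processes we show that a concave penalty must dominate a multiple of $n^{-1}\log(1+\sqrt p\,x)$ near the origin, and that this logarithmic penalty attains the minimax rate. For every concave penalty above the usual noise level we locate the breakdown of the estimator exactly, through an index that involves only the marginal spectra. With $s_0$ nonzero loadings, the best worst-case squared error of the Lasso, SCAD and MCP is of order $\min\{1,s_0p/n^2\}$, even under oracle tuning. The corresponding rates for bridge penalties are also found. Heavy tails are shown to require still larger penalties.

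## 1 Introduction.

Principal component analysis (PCA) is in general inconsistent when the dimension $p$ is not small relative to the sample size $n$ (Johnstone and Lu, 2009). A common remedy is to assume that only $s_0$ loadings are nonzero and to add a penalty borrowed from regression. In regression the shape of the penalty has little effect on the rate. Under suitable design conditions, the Lasso, SCAD, MCP, bridge and $l_0$ penalties all give squared error of order $s_0\log p/n$ (Zhang and Zhang, 2012).

For independent observations, Vu and Lei (2012) and Cai, Ma and Wu (2013) found the minimax rate of sparse PCA. Van de Geer (2016) studied $l_1$-penalized rank-one approximation of the sample covariance matrix near the true parameter. The strongest results we know for this criterion are those of Elsener and van de Geer (2019) and Janková and van de Geer (2021). They obtain the rate $s_0\log p/n$ under an additional constraint on the $l_1$-norm, as in Loh and Wainwright (2012). Gaynanova, Booth and Wells (2017) observed that an $l_1$ penalty and an $l_1$ constraint behave differently in eigenvalue problems. Logarithmic penalties were used as computational surrogates for $l_0$ by Candès, Wakin and Boyd (2008) and by Sriperumbudur, Torres and Lanckriet (2011).

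For time series, Basu and Michailidis (2015) developed deviation bounds in terms of the spectral density. Fujimori, Goto, Liu and Taniguchi (2021) defined a PCA estimator with a general penalty and no $l_1$ constraint. For the $l_1$ and $l_0$ penalties they stated rates that depend on $p$ only through $\log p$.

Their definition raises a question that does not seem to have been asked: for which penalties does this estimator work? We answer it for all separable concave penalties. The table gives the orders for Gaussian processes with $p\ge n^{1+\delta}$, with errors truncated at a constant.

| Penalty on a loading of size $x$ | Smallest usable $\lambda$ | Best worst-case squared error |
|---|---|---|
| Lasso, SCAD, MCP | $\sqrt p/n$ | $s_0p/n^2$ |
| $\lambda x^q$, $0<q<1$ | $p^{q/2}/n$ | $(s_0/n)(p/n)^{q/(2-q)}$ |
| $\lambda\log(1+\sqrt p\,x)$ | $1/n$ | $s_0\log p/n$ |
| $\lambda 1\{x>0\}$ | $\log p/n$ | $s_0\log p/n$ |

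The reason is that $k$ noise variables can produce a sample variance of order $k\log(ep/k)/n$ using loadings of size $k^{-1/2}$. The penalty must offset this gain for every $k$ up to $p$. Hence the logarithm is a minimal penalty, in a sense analogous to that of Birgé and Massart (2007). For the first two rows we also find the critical $\lambda$ with its exact constant.

In particular, the $l_1$ constraint in earlier work cannot be dropped, and the Lasso-type rates of Fujimori et al. (2021) do not hold as stated (Remark 4.2). All our results concern global minimizers.

### 1.1 Notation.

We write $\|v\|_r$ for the $l_r$-norm, $\|v\|_0$ for the number of nonzero entries, and $\|A\|_2$ for the operator norm. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. Dependence on $\epsilon$ is shown by a subscript.

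Section 2 defines the estimator. Section 3 treats general concave penalties for Gaussian processes, and Section 4 specializes to the usual families. Section 5 concerns heavy tails. All proofs are in Section 6.

## 2 Preliminaries.

### 2.1 Model setups.

We observe $X_1,\dots,X_n$ from a centered, strictly stationary process in $\mathbb R^p$, whose law may depend on $n$. Let $X$ be the $n\times p$ data matrix, and put
$$\Sigma_0=E[X_tX_t^\top],\qquad \hat\Sigma_n=X^\top X/n,\qquad W_n=\hat\Sigma_n-\Sigma_0 .$$
Let $\phi^2\ge\phi_2^2$ be the two largest eigenvalues of $\Sigma_0$, and let $q^0$ be a leading unit eigenvector. The target is $\beta^0=\phi q^0$, with support $S$ of size $s_0$. Put
$$\gamma_n=\sqrt{\log p/n}.$$

**Example 1.** Fix $0\le\nu<\nu_1<1$. For an $s_0$-sparse unit vector $q^0$, let
$$X_t=AX_{t-1}+\varepsilon_t,\qquad A=\nu_1q^0q^{0\top}+\nu(I_p-q^0q^{0\top}),$$
where the innovations have i.i.d. centered entries of variance one. Then $\phi^2=(1-\nu_1^2)^{-1}$, and the coordinates outside $S$ are independent AR(1) processes with coefficient $\nu$.

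**Definition 2.1.** A *penalty* is a nondecreasing concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. It may jump at zero and may depend on $n$. Put $\mathrm{pen}(\beta)=\sum_j\psi(|\beta_j|)$ and
$$\hat\beta_n\in\arg\min_{\beta\in\mathcal B}\Big\{\tfrac14\|\hat\Sigma_n-\beta\beta^\top\|_F^2+\mathrm{pen}(\beta)\Big\},\qquad \mathcal B=\{\beta:\|\beta-\bar\beta\|_2\le\eta\}.$$
We allow two choices of the ball:

- (a) $\bar\beta=\beta^0$ and $0<\eta<\phi$;
- (b) $\bar\beta=0$ and $\eta>\phi$.

Choice (a) covers the estimator of Fujimori et al. (2021). Choice (b) needs only an upper bound on $\phi$. We take the sign for which $\hat\beta_n^\top\beta^0\ge0$, which is automatic in case (a). Minimizers exist by lower semicontinuity, and our statements apply to all of them.

Put $K=\phi+\eta$ and $\eta_0=\eta-\|\bar\beta-\beta^0\|_2>0$. An estimate on the boundary $\partial\mathcal B$ has error at least $\eta_0$. In case (a), this is the largest error possible.

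**Assumption 2.2.** The numbers $\phi$, $\eta$ and $\sigma>0$ are fixed, and $\phi\ge\phi_2+\sigma$. Moreover, $p\to\infty$ and $s_0\gamma_n^2\to0$.

### 2.2 Risk functions and penalties.

Let
$$R(\beta)=-\tfrac12\beta^\top\Sigma_0\beta+\tfrac14\|\beta\|_2^4,$$
and define $R_n$ in the same way from $\hat\Sigma_n$. The estimator minimizes $F=R_n+\mathrm{pen}$ over $\mathcal B$. The Hessian of $R_n$ satisfies
$$\ddot R_n(\beta)\preceq-\hat\Sigma_n+3\|\beta\|_2^2I_p. \tag{2.1}$$

A penalty is subadditive, and $\psi(x)/x$ is nonincreasing. Its *threshold level* $\tau=\tau(\psi)$ is the unique positive solution of $\psi(\tau)=\tau^2$, with $\tau(0)=0$. This is a variant of the threshold level of Zhang and Zhang (2012). By concavity,
$$\psi(x)\ge\tau x\quad(x\le\tau),\qquad \psi(x)\le\tau^2+\tau x\quad(x\ge0), \tag{2.2}$$
$$\mathrm{pen}(h)\le k\,\psi(\|h\|_2/\sqrt k)\quad\text{if }\|h\|_0\le k. \tag{2.3}$$

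**Proposition 2.3.** Let Assumption 2.2 hold.

(i) There is a constant $a>0$ such that $R(\beta)-R(\beta^0)\ge a\|\beta-\beta^0\|_2^2$ whenever $\beta^\top\beta^0\ge0$.

(ii) If $\hat\beta_n\notin\partial\mathcal B$ and $v=(\hat\beta_n)_J$ for some index set $J$, then $v^\top\hat\Sigma_nv\le3K^2\|v\|_2^2$. In particular, $F(\hat\beta_n)\ge-\frac32K^4$.

## 3 Concave penalized estimator for Gaussian process.

**Assumption 3.1.** The process is Gaussian with spectral density matrix $f$. For fixed $0<m\le M$, we have $2\pi f(\omega)\preceq MI_p$ and $2\pi f_{jj}(\omega)\ge m$ for all $j$ and $\omega$.

The upper bound holds if the sum of the $\rho$-mixing coefficients is bounded. Both bounds hold in Example 1 with Gaussian innovations.

Let $T_j$ be the covariance matrix of $(X_{1j},\dots,X_{nj})$. For a unit vector $w\in\mathbb R^n$, put $v_j(w)=(w^\top T_jw)^{1/2}$, so that $m\le v_j(w)^2\le M$.

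**Definition 3.2.** A *test family* consists of a unit vector $w\in\mathbb R^n$ and pairs of random variables $(G_j,H_j)$, $1\le j\le p$, such that
$$G_j\sim N(0,1),\qquad |H_j|\le\gamma_n,\qquad \sum_jEH_j^2\le\eta^2 .$$
Its *gain* and *cost* are
$$Q=\frac1{2n}\Big(\sum_jv_j(w)E[G_jH_j]\Big)^2,\qquad b=\sum_jE\psi(|H_j|).$$
The *index* of $\psi$ is $\Theta_n(\psi)=\sup Q/(1+b)$, the supremum being over all test families.

The index is deterministic. It depends on the process only through the marginal spectra $f_{jj}$.

**Theorem 3.3.** Let Assumptions 2.2 and 3.1 hold, and let $\epsilon\in(0,1)$. There is a constant $C_\epsilon$ such that the following hold for every sequence of penalties with $\tau(\psi)\ge C_\epsilon\gamma_n$.

(i) If $\Theta_n(\psi)\le1-\epsilon$, then w.h.p. $\|\hat\beta_n-\beta^0\|_2\le C\sqrt{s_0}\,\tau(\psi)$.

(ii) If $\Theta_n(\psi)\ge1+\epsilon$, then w.h.p. $\hat\beta_n\in\partial\mathcal B$, simultaneously for $\psi$ and all smaller penalties.

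The condition on $\tau(\psi)$ is the familiar requirement from regression. When $\sqrt{s_0}\,\tau(\psi)\to0$, the error jumps from $o(1)$ to at least $\eta_0$ as the index crosses one. Neither the eigenvalue gap nor the cross-spectra affect the location of the jump.

The next result replaces the index by a pointwise condition and needs no assumption on $\tau(\psi)$. From now until the end of Section 4, we assume that
$$p\ge n^{1+\delta}\quad\text{for a fixed }\delta>0, \tag{3.1}$$
and we put
$$L_n(x)=\frac{\log(1+\sqrt p\,x)}{n}.$$

**Theorem 3.4.** Under Assumptions 2.2 and 3.1 and (3.1), there are constants $0<a_-<a_+$ such that the following hold for every sequence of penalties.

(i) If $\psi(x)\ge a_+L_n(x)$ for all $x\in(0,\gamma_n]$, then w.h.p. $\|\hat\beta_n-\beta^0\|_2\le C\sqrt{s_0}\,\tau(\psi)$.

(ii) If $\psi(x)\le a_-L_n(x)$ for some $x\in(0,\gamma_n]$, then w.h.p. $\hat\beta_n\in\partial\mathcal B$, simultaneously for $\psi$ and all smaller penalties.

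The bound $\sqrt{s_0}\,\tau(\psi)$ has a matching lower bound, because loadings below the threshold level are lost.

**Theorem 3.5.** Let Assumptions 2.2 and 3.1 hold, and put $c_0=(3K^2+2)^{-1}$. Then w.h.p.
$$\|\hat\beta_n-\beta^0\|_2\ge c\|\beta^0_J\|_2-C\sqrt{s_0}\,\gamma_n,$$
simultaneously for all penalties $\psi$ and all $J\subset S$ with $\|\beta_J^0\|_\infty\le c_0\tau(\psi)$ and $\|\beta^0_J\|_2\le\eta_0/2$.

Under (3.1) and $s_0\ge2$, the minimax squared error for independent data has order $s_0\gamma_n^2$. We can now describe the penalties that attain this rate.

**Corollary 3.6.** Let Assumptions 2.2 and 3.1 and (3.1) hold.

(i) If $\psi\ge a_+L_n$ on $(0,\gamma_n]$ and $\psi(\gamma_n)=O(\gamma_n^2)$, then
$$\|\hat\beta_n-\beta^0\|_2^2=O_p(s_0\log p/n).$$
Examples are $\psi=a_+L_n$ and $\psi(x)=a_+\gamma_n^21\{x>0\}$.

(ii) Conversely, suppose that $s_0\ge2$ and that this rate holds in the Gaussian Example 1 for every sequence of $s_0$-sparse vectors $q^0$. Then $\psi>a_-L_n$ on $(0,\gamma_n]$ for all large $n$, and $\psi(\gamma_n)=O(\gamma_n^2)$.

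Thus, up to constants, the rate-optimal penalties are exactly those lying between the logarithmic penalty and the $l_0$ penalty on $(0,\gamma_n]$. These two penalties break down when $\tau(\psi)\asymp\gamma_n$, so Theorem 3.3 does not give their exact critical constants.

## 4 Lasso-type and bridge estimators for Gaussian process.

We consider two families indexed by $\lambda>0$.

- The *bridge penalties* are $\psi_\lambda(x)=\lambda x^q$, with $q\in(0,1]$ fixed.
- The *Lasso-type penalties* are $\psi_\lambda(x)=\lambda^2\psi_1(x/\lambda)$, where $\psi_1$ is a fixed penalty with $\psi_1(x)/x\to1$ as $x\downarrow0$. These include the Lasso, SCAD, MCP and capped $l_1$. For them we set $q=1$.

In both cases $\psi_\lambda$ is nondecreasing in $\lambda$, and $\tau(\psi_\lambda)$ is a constant multiple of $\lambda^{1/(2-q)}$. Define
$$\mu_q=\sup\Big\{\frac{(E[GY])^2}{2E|Y|^q}:\ G\sim N(0,1),\ 0<EY^2\le1\Big\},$$
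where the supremum is over joint laws of $(G,Y)$. We shall see that $\mu_q<\infty$ and
$$\mu_1=2\max_{z>0}z\,\{E(|G|-z)_+^2\}^{1/2}\approx0.78. \tag{4.1}$$

**Theorem 4.1.** Let Assumptions 2.2 and 3.1 and (3.1) hold. Suppose that $T_j=T$ for all $j\notin S$, and put
$$\lambda_n^*=\mu_q\,\eta^{2-q}\,\|T\|_2\,\frac{p^{q/2}}n .$$
Let $\epsilon\in(0,1)$.

(i) For any sequence $\lambda\ge(1+\epsilon)\lambda_n^*$, w.h.p. $\|\hat\beta_n-\beta^0\|_2\le C\sqrt{s_0}\,\lambda^{1/(2-q)}$.

(ii) W.h.p., $\hat\beta_n\in\partial\mathcal B$ for all $\lambda\le(1-\epsilon)\lambda_n^*$.

SCAD and MCP therefore break down at the same point as the Lasso. In Example 1, $\|T\|_2\to(1-\nu)^{-2}$. Compared with independent data having the same $\Sigma_0$, serial dependence multiplies the critical value by $(1+\nu)/(1-\nu)$.

**Remark 4.2.** Take independent $N(0,I_p+3e_1e_1^\top)$ observations, $p=\lceil n^{3/2}\rceil$, and the ball (a) with $\eta=1/4$. For the Lasso, $\lambda_n^*\asymp n^{-1/4}$. Hence the choice $\lambda\asymp\sqrt{\log p/n}$ gives $\|\hat\beta_n-\beta^0\|_2=1/4$ w.h.p.

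This is a counterexample to Corollaries 3.3 and 4.3 in the arXiv version of Fujimori et al. (2021). Their proofs apply a concentration bound for a fixed unit vector to the random direction of $\hat\beta_n-\beta^0$. There is no conflict with Janková and van de Geer (2021), whose $l_1$ constraint excludes the dense vectors responsible for the failure.

**Corollary 4.3.** Let Assumptions 2.2 and 3.1 and (3.1) hold, and put
$$r_n^2=\min\Big\{1,\ \frac{s_0}n\Big(\frac pn\Big)^{q/(2-q)}\Big\}.$$

(i) If $\lambda$ is a sufficiently large fixed multiple of $p^{q/2}/n$, then w.h.p. $\|\hat\beta_n-\beta^0\|_2\le Cr_n$.

(ii) Let $s_0\ge2$. Suppose that $s_0-1$ entries of $\beta^0$ have absolute value $c'r_n/\sqrt{s_0}$, where $c'>0$ is fixed and sufficiently small. Then w.h.p.
$$\inf_{\lambda>0}\|\hat\beta_n-\beta^0\|_2\ge cr_n.$$

So consistency for all $s_0$-sparse targets is possible if and only if $s_0^{1-q/2}p^{q/2}=o(n)$. For the Lasso, SCAD and MCP, the condition is $s_0p=o(n^2)$. Part (ii) covers every data-dependent choice of $\lambda$.

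## 5 Concave penalized estimator for heavy-tailed process.

Without Gaussianity we prove necessary conditions only. Let $\Lambda_k$ be the maximum of $v^\top\hat\Sigma_nv$ over unit vectors with $\|v\|_0\le k$.

**Theorem 5.1.** For any data, any penalty and any $1\le k\le p$, the distance $r$ from $\hat\beta_n$ to $\partial\mathcal B$ satisfies
$$r^2(\Lambda_k-3K^2)\le2k\,\psi(\eta/\sqrt k).$$

**Corollary 5.2.** Let Assumption 2.2 hold with $s_0\le p/2$, and let $X_{1j}$, $j\notin S$, be i.i.d. Suppose that $k=k_n\to\infty$ and $z_n>0$ satisfy
$$P(|X_{1j}|\ge z_n)\ge4k/p,\qquad kz_n^2/n\to\infty .$$
If $\psi(k^{-1/2})=o(z_n^2/n)$, then $\|\hat\beta_n-\beta^0\|_2\ge\eta_0-o_p(1)$.

**Remark 5.3.** The logarithm in Theorem 3.4 is thus a squared Gaussian quantile. Consider Example 1 with $\nu=0$, (3.1), and two-sided Weibull innovations of shape $\theta<2$. Taking $k=n$ gives $z_n^2\asymp(\log p)^{2/\theta}$. Hence even the $l_0$ penalty is inconsistent at the Gaussian tuning $\lambda\asymp\log p/n$.

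## 6 Proofs.

We write $s=s_0$, $\gamma=\gamma_n$, $W=W_n$, $\hat\Sigma=\hat\Sigma_n$ and $\hat\beta=\hat\beta_n$. In asymptotic statements, $n$ is taken sufficiently large.

### 6.1 Technical results for Gaussian process.

Assumptions 2.2 and 3.1 are in force in this subsection. The covariance matrix of all $np$ entries of $X$ has norm at most $M$. Hence so do the covariance matrices of $Xv$ and $X^\top w$, for unit vectors $v$ and $w$. We use the following standard facts (Rudelson and Vershynin, 2013; Vershynin, 2018).

- If $Y\sim N(0,V)$ in $\mathbb R^n$ and $\|V\|_2\le M$, then $|\|Y\|_2^2-E\|Y\|_2^2|\le CM(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$.
- An $\eta$-Lipschitz function of a Gaussian vector with covariance norm at most $M$ exceeds its mean by more than $\eta\sqrt{2Mx}$ with probability at most $e^{-x}$.
- The unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$.

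The first lemma is a variant of bounds in Loh and Wainwright (2012) and Basu and Michailidis (2015).

**Lemma 6.1.** W.h.p., for all $u,v\in\mathbb R^p$,
$$|u^\top Wv|\le C\{\gamma\|u\|_1\|v\|_2+\gamma\|u\|_2\|v\|_1+\gamma^2\|u\|_1\|v\|_1\}.$$

The next two lemmas show that the index describes the competition between sample variance and penalty from both sides.

**Lemma 6.2.** If $\Theta_n(\psi)\le1-\epsilon$, then w.h.p., for all $h$ with $\|h\|_2\le\eta$ and $\|h\|_\infty\le\gamma$,
$$(\tfrac12h^\top\hat\Sigma h)^{1/2}\le\{(1-3\epsilon/4)\,\mathrm{pen}(h)\}^{1/2}+C_\epsilon .$$

**Lemma 6.3.** Consider a sequence of test families with $Q\ge1$.

(i) We have $b\ge c\,\psi(\gamma)/\gamma^2$.

(ii) If $Q\ge(1+\epsilon)b+2K^4$ for a fixed $\epsilon>0$, then w.h.p. $\hat\beta\in\partial\mathcal B$, simultaneously for $\psi$ and all smaller penalties.

The last lemma is the source of the logarithm.

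**Lemma 6.4.** If $G\sim N(0,1)$, $Y\ge0$ and $EY^2\le\eta^2$, then $(E[|G|Y])^2\le C\,E\log(1+Y)$, where $C$ depends only on $\eta$.

### 6.2 Proofs for Section 2 and Subsection 6.1.

**Proof of Proposition 2.3.** (i) Let $\beta_\perp$ be the component of $\beta$ orthogonal to $q^0$. Then
$$R(\beta)-R(\beta^0)=\tfrac14(\|\beta\|_2^2-\phi^2)^2+\tfrac12\beta^\top(\phi^2I_p-\Sigma_0)\beta\ge\tfrac{\phi^2}4(\|\beta\|_2-\phi)^2+\tfrac{\sigma\phi}2\|\beta_\perp\|_2^2 .$$
If $\beta^\top q^0\ge0$, then $\|\beta-\beta^0\|_2\le|\|\beta\|_2-\phi|+2\|\beta_\perp\|_2$. This proves (i).

(ii) We use a second-order condition on the support, as Chen, Xu and Ye (2010) did for bridge regression. For small $|\theta|$, minimality gives
$$F(\hat\beta+\theta v)+F(\hat\beta-\theta v)\ge2F(\hat\beta).$$
The map $\theta\mapsto\mathrm{pen}(\hat\beta+\theta v)$ is concave on $(-1,1)$, so the same inequality holds for $R_n$. Hence $v^\top\ddot R_n(\hat\beta)v\ge0$, and (2.1) gives the first claim. Taking $v=\hat\beta$ gives $F(\hat\beta)\ge-\frac12\hat\beta^\top\hat\Sigma\hat\beta\ge-\frac32K^4$. ∎

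**Proof of Lemma 6.1.** For each support of size $k$, take a $1/4$-net of its unit sphere. These nets contain at most $(9p)^k$ points $v$ in total. Apply the first standard fact to each $Xv$ with $x=3k\log p$. A union bound shows that w.h.p., for all $k$, every principal submatrix of $W$ of size at most $k$ has norm at most $C(\gamma\sqrt k+\gamma^2k)$.

Given $h\ne0$, put $k=\lceil\|h\|_1^2/\|h\|_2^2\rceil$. Split $h$ into blocks $h^{(i)}$ of $k$ entries, in decreasing order of magnitude. Then
$$\sum_i\|h^{(i)}\|_2\le\|h\|_2+\|h\|_1/\sqrt k\le2\|h\|_2 .$$
Applying the submatrix bound to each pair of blocks proves the lemma for $u=v=h$.

Now let $u,v$ be unit vectors, and put $\alpha=\gamma\|u\|_1$ and $\alpha'=\gamma\|v\|_1$. If $\alpha+\alpha'\le1$, polarization gives $|u^\top Wv|\le C(\alpha+\alpha')$. Otherwise, the Cauchy–Schwarz inequality for $\hat\Sigma$ gives
$$|u^\top Wv|\le C(1+\alpha)(1+\alpha')\le2C(\alpha+\alpha'+\alpha\alpha').\qquad∎$$

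**Proof of Lemma 6.2.** For an integer $l\ge1$, put
$$\mathcal K_l=\{h:\|h\|_2\le\eta,\ \|h\|_\infty\le\gamma,\ \mathrm{pen}(h)\le l\},\qquad N_l(y)=\max_{h\in\mathcal K_l}y^\top h .$$
The set $\mathcal K_l$ is compact and symmetric, so $N_l$ is an $\eta$-Lipschitz seminorm.

Fix a unit vector $w$, put $y=X^\top w$, and choose a measurable maximizer $h^*$ in $N_l(y)$. The pairs $(y_j/v_j(w),h_j^*)$ form a test family with cost at most $l$ and gain $(EN_l(y))^2/(2n)$. Therefore
$$EN_l(X^\top w)\le\{2n(1-\epsilon)(1+l)\}^{1/2}.$$

We pass to all $w$ by the net argument from Milman's proof of Dvoretzky's theorem. Let $\mathcal N$ be an $\epsilon'$-net of the unit sphere of $\mathbb R^n$ with $|\mathcal N|\le(3/\epsilon')^n$. Since $N_l$ is a seminorm,
$$\max_{h\in\mathcal K_l}\|Xh\|_2=\max_{\|w\|_2=1}N_l(X^\top w)\le(1-\epsilon')^{-1}\max_{w\in\mathcal N}N_l(X^\top w).$$
Apply Gaussian concentration with $x=n\log(3/\epsilon')+n+l$, and take a union bound over $w\in\mathcal N$ and $l\ge1$. With probability at least $1-e^{-n}$, for all $l$ and all $h\in\mathcal K_l$,
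$$\frac{\|Xh\|_2}{\sqrt{2n}}\le\frac{\{(1-\epsilon)(1+l)\}^{1/2}+\eta\{M(\log(3/\epsilon')+1+l/n)\}^{1/2}}{1-\epsilon'} .$$
Take $l=\lfloor\mathrm{pen}(h)\rfloor+1$, choose $\epsilon'$ small in terms of $\epsilon$, and let $n$ be large. ∎

**Proof of Lemma 6.3.** (i) Splitting according to whether $G_j^2\le6\log p$ gives
$$\sum_jE|G_jH_j|\le\sqrt{6\log p}\sum_jE|H_j|+o(1),\qquad \sum_jE[G_j^2H_j^2]\le C\log p. \tag{6.1}$$
Since $Q\ge1$, the first sum is at least $\sqrt{2n/M}$. Hence $\sum_jE|H_j|\ge c/\gamma$. Now use $\psi(x)\ge x\psi(\gamma)/\gamma$ for $x\le\gamma$.

(ii) We realize the test family from the data. Put $y=X^\top w$ and $g_j=y_j/v_j(w)$. The correlation matrix $\Gamma$ of $(g_j)$ has norm at most $M/m$. Given $X$, draw $h_1,\dots,h_p$ independently, with $h_j$ following the conditional law of $H_j$ given $G_j=g_j$.

For square-integrable functions $\xi_j$, we claim that
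$$\mathrm{Var}\sum_j\xi_j(g_j,h_j)\le\frac Mm\sum_jE\,\xi_j(G_j,H_j)^2. \tag{6.2}$$
The conditional variances given $X$ add. For the conditional means, let $a_{jk}$ be the $k$th coefficient of $E[\xi_j\mid g_j]$ in the orthonormal Hermite basis. The variance of their sum is
$$\sum_{k\ge1}\sum_{i,j}a_{ik}a_{jk}\Gamma_{ij}^k .$$
By the Schur product theorem, every entrywise power of $\Gamma$ has norm at most $\|\Gamma\|_2$. This proves (6.2).

We apply (6.2) three times.

- The variance of $\|h\|_2^2$ is at most $C\gamma^2$. So $\|h\|_2\le\eta+o_p(1)$.
- The variance of $y^\top h$ is at most $C\log p=o(n)$ by (6.1), and its squared mean is $2nQ\ge2n$. So $\frac12h^\top\hat\Sigma h\ge(y^\top h)^2/(2n)=(1+o_p(1))Q$.
- The variance of $\mathrm{pen}(h)$ is at most $C\psi(\gamma)b\le C\gamma^2b^2$ by (i). So $\mathrm{pen}(h)\le(1+o_p(1))b$.

After shrinking $h$ by a factor $1-o_p(1)$, we may assume that $\|h\|_2\le\eta$. Also, (2.3) and (i) give
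$$\mathrm{pen}(\bar\beta)\le s\psi(\phi/\sqrt s)\le\phi\sqrt s\,\psi(\gamma)/\gamma\le C\sqrt s\,\gamma\, b=o(b).$$
Both $\bar\beta+h$ and $\bar\beta-h$ belong to $\mathcal B$. Averaging their objective values cancels the cross term and gives
$$\min_{\mathcal B}F\le-(1-o_p(1))Q+(1+o_p(1))b+\tfrac14K^4 .$$
Thus w.h.p. $\min_{\mathcal B}F<-\frac32K^4$. This event depends only on the data, and it implies the same inequality for every smaller penalty. Proposition 2.3(ii) then excludes interior minimizers. ∎

**Proof of Lemma 6.4.** Put $Z=e^{G^2/8}$. On $\{Y\ge Z\}$ we have $G^2\le8\log(1+Y)$. By the Cauchy–Schwarz inequality,
$$(E[|G|Y1\{Y\ge Z\}])^2\le8\eta^2E\log(1+Y).$$
On $\{Y<Z\}$ we have $\log(1+Y)\ge Y/(1+Y)\ge Y^2/(2Z^2)$. Hence
$$(E[|G|Y1\{Y<Z\}])^2\le2E[G^2e^{G^2/4}]\,E\log(1+Y),$$
and the Gaussian expectation on the right is finite. ∎

### 6.3 Proofs for Section 3.

**Proof of Theorem 3.3.** (i) Work on the events of Lemmas 6.1 and 6.2. Put $h=\hat\beta-\beta^0$, so that $\|h\|_2\le K$ and $\|h_{S^c}\|_2\le\eta$. From $F(\hat\beta)\le F(\beta^0)$, Proposition 2.3(i) and subadditivity,
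$$a\|h\|_2^2+\mathrm{pen}(h)\le2\,\mathrm{pen}(h_S)+\beta^{0\top}Wh+\tfrac12h^\top Wh. \tag{6.3}$$
Since $\|\beta^0\|_1\le\phi\sqrt s$ and $\sqrt s\gamma\to0$, Lemma 6.1 gives
$$|\beta^{0\top}Wh|\le C\gamma(\sqrt s\|h\|_2+\|h\|_1). \tag{6.4}$$

Write $h=h'+h''$, where $h'$ keeps the entries outside $S$ of magnitude at most $\gamma$. Then
$$\gamma\|h''\|_1\le\gamma\sqrt s\|h\|_2+\|h\|_2^2\le C,$$
so $h''^\top\hat\Sigma h''\le C$ by Lemma 6.1. Lemma 6.2 for $h'$ and the triangle inequality give a constant $B_\epsilon$ with
$$\tfrac12h^\top Wh\le\tfrac12h^\top\hat\Sigma h\le(1-\epsilon/2)\,\mathrm{pen}(h)+B_\epsilon .$$

We remove the additive constant by considering two cases.

- If $\mathrm{pen}(h)\ge4B_\epsilon/\epsilon$, the right side is at most $(1-\epsilon/4)\,\mathrm{pen}(h)$.
- Otherwise, provided $\tau/\gamma\ge\max\{1,4B_\epsilon/\epsilon\}$, (2.2) gives $\gamma\|h\|_1\le(\gamma/\tau)\,\mathrm{pen}(h)+\|h\|_2^2\le1+K^2$. Lemma 6.1 then gives $|h^\top Wh|\le C\gamma\|h\|_1$.

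In both cases (6.3) and (6.4) yield
$$a\|h\|_2^2+\tfrac\epsilon4\mathrm{pen}(h)\le2\,\mathrm{pen}(h_S)+C_1\gamma(\sqrt s\|h\|_2+\|h\|_1),$$
where $C_1$ does not depend on $\epsilon$.

If moreover $\tau/\gamma\ge\max\{2C_1/a,4C_1/\epsilon\}$, then
$$C_1\gamma x\le\tfrac a2x^2+\tfrac\epsilon4\psi(x)\qquad(x\ge0).$$
Indeed, the first term suffices for $x\ge2C_1\gamma/a$, and the second suffices for smaller $x$ by (2.2). Sum this over the coordinates of $h$, and bound $\mathrm{pen}(h_S)$ by (2.2). We obtain
$$\tfrac a2\|h\|_2^2\le2s\tau^2+(2\tau+C_1\gamma)\sqrt s\|h\|_2 .$$
Hence $\|h\|_2\le C\sqrt s\,\tau$.

(ii) Choose a test family with $Q\ge(1+2\epsilon/3)(1+b)$. By Lemma 6.3(i) and (2.2), $b\ge c\tau/\gamma$. For $C_\epsilon$ large enough, this gives $Q\ge(1+\epsilon/3)b+2K^4$. Apply Lemma 6.3(ii). ∎

**Proof of Theorem 3.4.** By (3.1),
$$L_n(n^{-1/2})\asymp L_n(\gamma)\asymp\gamma^2. \tag{6.5}$$

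(i) Given a test family, let $I$ be an independent uniform index in $\{1,\dots,p\}$. Apply Lemma 6.4 to $G_I$ and $Y=\sqrt p|H_I|$. This gives
$$Q\le\frac{Mp}{2n}(E[|G_I|Y])^2\le C\sum_jEL_n(|H_j|)\le Cb/a_+ .$$
Thus $\Theta_n(\psi)\le1/2$ when $a_+$ is large. By (6.5), we also have $\psi(\gamma)\ge ca_+\gamma^2$. For $ca_+\ge1$, this implies $\tau\ge\sqrt{ca_+}\,\gamma$. So Theorem 3.3(i) applies with $\epsilon=1/2$.

(ii) Let $x'$ be the point of $[p^{-1/2},n^{-1/2}]$ nearest to $x$. Then
$$\psi(x')\le Ca_-L_n(x').$$
If $x<p^{-1/2}$, this follows from $\psi(x')\le x'\psi(x)/x\le a_-/n$. If $x>n^{-1/2}$, it follows from monotonicity and (6.5).

Put $k=(x')^{-2}\in[n,p]$, and choose $z\ge0$ with $P(|G|\ge z)=k/p$. Take any unit vector $w$ and
$$H_j=\min\{\eta,1\}\,x'\,\mathrm{sign}(G_j)\,1\{|G_j|\ge z\}.$$
This is a test family. Since $P(|G|\ge z)\ge ce^{-z^2}$,
$$E\big[|G|\ \big|\ |G|\ge z\big]\ge\max\{z,\sqrt{2/\pi}\}\ge c\sqrt{\log(ep/k)} .$$
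With $d=k\log(ep/k)/n$, we therefore have $Q\ge cd$ and $b\le k\psi(x')\le Ca_-d$. Moreover, $d\ge\log(ep/n)\to\infty$. For small $a_-$, it follows that $Q\to\infty$ and $Q\ge2b+2K^4$. Apply Lemma 6.3(ii). ∎

**Proof of Theorem 3.5.** Work on the event of Lemma 6.1, which does not involve $\psi$. Put $h=\hat\beta-\beta^0$. We may assume that $J\neq\emptyset$ and $\|h\|_2\le\|\beta_J^0\|_2/4$, since otherwise there is nothing to prove. Then $\hat\beta\notin\partial\mathcal B$.

Proposition 2.3(ii) applies to $h_{S^c}=\hat\beta_{S^c}$, and Lemma 6.1 applies to $h_S$. Together they give $h^\top\hat\Sigma h\le C\|h\|_2^2$.

Let $u$ be supported on $S$. By Lemma 6.1, $u^\top\hat\Sigma u\le C\|u\|_2^2$ and $|u^\top W\beta^0|\le C\sqrt s\gamma\|u\|_2$. By the Cauchy–Schwarz inequality, $|u^\top Wh|\le C\|u\|_2\|h\|_2$. We also have $\dot R_n(\hat\beta)=\dot R(\hat\beta)-W\beta^0-Wh$ and $\|\dot R(\hat\beta)\|_2\le C\|h\|_2$. Hence
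$$|u^\top\dot R_n(\hat\beta)|\le C\|u\|_2(\|h\|_2+\sqrt s\gamma). \tag{6.6}$$

Now take $J'=\{j\in J:|h_j|\le|\beta_j^0|\}$ and $u=\hat\beta_{J'}$. Then
$$\|u\|_\infty\le2c_0\tau\le\tau,\qquad \|u\|_2\ge\|\beta_J^0\|_2-2\|h\|_2\ge\tfrac12\|\beta_J^0\|_2 .$$
By (2.2), $\mathrm{pen}(u)\ge\tau\|u\|_1\ge(\frac32K^2+1)\|u\|_2^2$.

The vector $\hat\beta-u$ lies within $\|h\|_2+\|\beta^0_J\|_2<\eta_0$ of $\beta^0$, so it belongs to $\mathcal B$. Minimality and (2.1) give
$$\mathrm{pen}(u)\le R_n(\hat\beta-u)-R_n(\hat\beta)\le|u^\top\dot R_n(\hat\beta)|+\tfrac32K^2\|u\|_2^2 .$$
With (6.6), this yields $\|u\|_2\le C(\|h\|_2+\sqrt s\gamma)$, which proves the theorem. ∎

**Proof of Corollary 3.6.** By (2.2), $\psi(\gamma)=O(\gamma^2)$ if and only if $\tau=O(\gamma)$. So (i) follows from Theorem 3.4(i).

The first claim in (ii) follows from Theorem 3.4(ii), applied along subsequences. For the second, suppose that $\tau/\gamma\to\infty$ along a subsequence. Choose $\beta^0$ with $s-1$ entries equal to a small fixed multiple of $\min\{\tau,s^{-1/2}\}$. Theorem 3.5 gives an error of at least $c\min\{\sqrt s\tau,1\}$, which is not $O(\sqrt s\gamma)$. ∎

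### 6.4 Proofs for Section 4.

Lemma 6.4 and the inequality $\log(1+y)\le y^q/q$ show that $\mu_q<\infty$.

To prove (4.1), put $V(z)=\{E(|G|-z)_+^2\}^{1/2}$ and $D=\max_{z>0}zV(z)$. If $EY^2\le1$, then for every $z>0$,
$$|E[GY]|\le zE|Y|+V(z)\le zE|Y|+D/z .$$
Minimizing over $z$ gives $(E[GY])^2\le4DE|Y|$. Conversely, let $z$ attain $D$, and take $Y=\mathrm{sign}(G)(|G|-z)_+/V(z)$. Then $E[GY]=zE|Y|+V(z)\ge2\sqrt{DE|Y|}$. Hence $\mu_1=2D$.

**Proof of Theorem 4.1.** Let $\lambda=\theta\lambda_n^*$ with $\theta>0$ fixed. By (3.1), $\tau(\psi_\lambda)/\gamma\to\infty$. By Theorem 3.3 and monotonicity in $\lambda$, it suffices to prove that $\Theta_n(\psi_\lambda)\to1/\theta$.

For a Lasso-type penalty, $\psi_\lambda(x)/(\lambda x)\to1$ uniformly on $(0,\gamma]$. So we may assume that $\psi_\lambda(x)=\lambda x^q$.

For the upper bound, take any test family. The coordinates in $S$ contribute at most $\eta\sqrt{Ms/(2n)}=o(1)$ to $\sqrt Q$. Put $p'=p-s$, let $I$ be an independent uniform index in $S^c$, and set
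$$Y=\sqrt{p'}\,\mathrm{sign}(G_I)|H_I|/\eta .$$
Then $EY^2\le1$ and $b\ge\lambda\eta^q(p')^{1-q/2}E|Y|^q$. Therefore
$$\frac1{2n}\Big(\sum_{j\notin S}v_j(w)E[G_jH_j]\Big)^2\le\frac{\|T\|_2\,p'\eta^2}{n}\,\mu_qE|Y|^q\le\frac b\theta .$$
Thus $\limsup\Theta_n(\psi_\lambda)\le1/\theta$.

For the lower bound, truncation shows that bounded variables $Y$ suffice in the definition of $\mu_q$. Fix such a pair $(G,Y)$. Let $w$ be a leading eigenvector of $T$. Take $(G_j,H_j)$ distributed as $(G,\eta Y/\sqrt p)$ for $j\notin S$, and $H_j=0$ for $j\in S$. For large $n$ this is a test family, with $b\asymp p/n\to\infty$ and
$$\frac Q{1+b}\longrightarrow\frac1{\theta\mu_q}\cdot\frac{(E[GY])^2}{2E|Y|^q}.$$
Taking the supremum over $(G,Y)$ completes the proof. ∎

**Proof of Corollary 4.3.** Note that
$$(p^{q/2}/n)^{2/(2-q)}=n^{-1}(p/n)^{q/(2-q)},$$
and that $\sqrt s\gamma=o(r_n)$ by Assumption 2.2 and (3.1).

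(i) We have $L_n(x)\le p^{q/2}x^q/(qn)$. For the stated $\lambda$, also $\psi_\lambda(x)\ge\lambda x^q/2$ on $(0,\gamma]$. Apply Theorem 3.4(i) and the trivial bound $\|\hat\beta-\beta^0\|_2\le K$.

(ii) Put $\lambda_-=a_-(\log2)p^{q/2}/n$. The penalty $\lambda_-x^q$ equals $a_-L_n(x)$ at $x=p^{-1/2}$, and it dominates $\psi_\lambda$ for all $\lambda\le\lambda_-$. By Theorem 3.4(ii), w.h.p. the error is at least $\eta_0$ for all these $\lambda$.

For $\lambda>\lambda_-$ we have $\tau(\psi_\lambda)\ge cr_n/\sqrt s$. If $c'$ is small, Theorem 3.5 applies to the $s-1$ specified entries, simultaneously for all such $\lambda$. ∎

### 6.5 Proofs for Section 5.

**Proof of Theorem 5.1.** Let $v$ attain $\Lambda_k$. Both $\hat\beta+rv$ and $\hat\beta-rv$ lie in $\mathcal B$. By minimality, (2.1), subadditivity and (2.3),
$$0\le F(\hat\beta+rv)+F(\hat\beta-rv)-2F(\hat\beta)\le-r^2(\Lambda_k-3K^2)+2k\psi(\eta/\sqrt k).\qquad∎$$

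**Proof of Corollary 5.2.** The number of $j\notin S$ with $|X_{1j}|\ge z_n$ is binomial with mean at least $2k$. By Chebyshev's inequality, it is at least $k$ w.h.p. Since $\hat\Sigma\succeq X_1X_1^\top/n$, we then have $\Lambda_k\ge kz_n^2/n\to\infty$. Also $\psi(\eta/\sqrt k)\le\max\{1,\eta\}\psi(k^{-1/2})$. Theorem 5.1 gives $r=o_p(1)$, and $\|\hat\beta-\beta^0\|_2\ge\eta_0-r$. ∎
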